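# Offline Policy Optimization with Small Distributional Shift: Sharp Rates under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of distributional shift in offline reinforcement learning (RL) when the value class is merely realizable. Let $\mu$ be the data distribution, $d_\pi$ the visitation of a comparator policy, and $h$ the Hellinger distance. A tuning-free algorithm has regret
$$O\Big(\frac{\bar V}{1-\gamma}\Big[h^2(d_\pi,\mu)+\frac{\log(|\Pi||\mathcal Q|/\delta)}{n}\Big]\Big)$$
simultaneously against every $\pi\in\Pi$ whose $q$-function lies in $\mathcal Q$. It needs no coverage, completeness or importance-weight model, and the bound has no $n^{-1/2}$ term. In particular, an unknown stochastic behavior policy can be matched at rate $1/n$. A lower bound shows that the dependence on shift, horizon, class size and sample size is optimal up to an absolute constant. When an importance-weight class is available, a bi-level variant replaces the usual $L_2$ concentrability coefficient $\mathcal U_2$ by $(\mathcal U_2^2-1)^{1/2}$, which is also optimal for small shifts. The main tool is an energy inequality for temporal differences weighted by a concave function of the value.

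## 1 Introduction

Offline RL selects a policy from a fixed set of transitions. Its guarantees depend on how far the data are from the policy one competes with, and on what the function classes can represent. The weakest standard condition of the second kind is realizability of the $q$-function. It is not sufficient under a constant amount of shift [2, 3], so most analyses add Bellman completeness or a correct model of the density ratio $\tau_\pi=d_\pi/\mu$.

The bi-level framework of Zhou [1] aims to do without both. It measures shift by $\mathbb E_\mu[\mathbb D(\tau)]$, where the *detection function* $\mathbb D$ is strongly convex and has its minimum $\mathbb D(1)=0$. Unlike a concentrability coefficient, this quantity can be small. The regret bounds in [1] do not benefit when it is: their rate stays at $n^{-1/2}$ even against the behavior policy, whose detected shift is zero. We therefore ask:

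> Under realizability alone, what is the smallest achievable regret as a function of the comparator's detected shift?

Existing results do not settle this even at zero shift. With general function approximation, the baseline improvement guarantees of [1, 4, 5] have rate $n^{-1/2}$. Behavior cloning attains $1/n$ for deterministic experts, but only $n^{-1/2}$ for stochastic experts in a general policy class [7]. An interpolation between the two rates is known for tabular contextual bandits with a deterministic comparator [6]. Further connections are discussed in Appendix F.

**Our contribution.** Let $\sigma$ bound the comparator's shift $\mathbb E_\mu(\tau_\pi-1)^2$, and let $\ell$ be the logarithm of the class sizes. We show that the minimax regret under realizability alone is
$$\Theta\Big(\bar V\min\Big\{1,\ \frac{\sigma+\ell/n}{1-\gamma}\Big\}\Big).$$
The upper bound needs realizability only for the comparator and does not use $\sigma$. The lower bound holds even when every policy in $\Pi$ is realizable and the data come from a behavior policy. For $\sigma\le1-\gamma$, we also show that a correct, bounded importance-weight class improves the term $\sigma$ to $\sqrt{\sigma\ell/n}$ and no further. As a by-product, we remove a factor of the horizon from the worst-case remainder in the trust-region policy improvement bound.

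## 2 Preliminaries and Notations

**Markov decision process.** The MDP $(\mathcal S,\mathcal A,P,\gamma,r,s^0)$ has countable state and action spaces, discount $\gamma\in(0,1)$ and reward function $r\ge0$. A policy $\pi$ has $q$-function $q^\pi$, return $J(\pi)=q^\pi(s^0,\pi)$ and normalized discounted visitation $d_\pi$. Here $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

For a state-action distribution $\rho$, we write $\mathbb E_\rho$ and $\|\cdot\|_\rho$ for the mean and $L_2$ norm under $(s,a)\sim\rho$, $s'\sim P(\cdot|s,a)$. Every bounded $f$ satisfies the flow identity
$$\mathbb E_{d_\pi}[f(s,a)-\gamma f(s',\pi)]=(1-\gamma)f(s^0,\pi).\tag{1}$$

**Offline RL under function approximation.** We observe $n$ i.i.d. transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, where $\mu$ is unknown and arbitrary. The empirical mean and $L_2$ norm are $\mathbb P_n$ and $\|\cdot\|_n$. The temporal difference is
$$\Delta_{q,\pi}=q(s,a)-r-\gamma q(s',\pi).$$
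The learner has finite classes $\Pi$ of policies, $\mathcal Q$ of value functions and $\Omega$ of bounded nonnegative weights. Until Section 5, $\Omega=\{1\}$. For $\delta\in(0,1)$, put
$$\ell=\log(2|\Pi||\mathcal Q||\Omega|/\delta),\qquad t=\ell/n.$$
The letters $c,C$ denote positive absolute constants that may change between lines.

**Assumption 1 (Boundedness).** Every $q\in\mathcal Q$, and every $q^\pi$ with $\pi\in\Pi$, takes values in $[0,\bar V]$.

This assumption is in force throughout. Algorithms and proofs are written for $\bar V=1$. In general, one first divides $r$ and $\mathcal Q$ by $\bar V$.

**Distributional shift.** For finite nonnegative measures, let $h^2(\rho,\rho')=\sum(\sqrt\rho-\sqrt{\rho'})^2$. Let $h_s(\pi,\pi')=h(\pi(\cdot|s),\pi'(\cdot|s))$. The distance $h(d_\pi,\mu)$ is finite even if $\pi$ leaves the support of the data. When $d_\pi\ll\mu$, put $\chi_\pi^2=\|\tau_\pi-1\|_\mu^2$. For any $M$-strongly convex detection function,
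$$h^2(d_\pi,\mu)\le\chi_\pi^2=\|\tau_\pi\|_\mu^2-1\le\frac2M\,\mathbb E_\mu[\mathbb D(\tau_\pi)].\tag{2}$$
Thus the $\mathcal U_2$-covered policies of [1] are those with $\chi_\pi^2\le\mathcal U_2^2-1$.

## 3 Penalized Offline Policy Optimization Algorithm

The algorithm has three steps. The first two produce a reference policy and a reference critic, each with an error of first order. The third step combines them so that only squares and products of these errors enter the regret.

**Step 1: robust behavior cloning.** We use the $\rho$-estimator of Baraud and Birgé [9]. With $0/0=0$, let
$$\psi_{\pi,\pi'}=\frac{\sqrt{\pi'(a|s)}-\sqrt{\pi(a|s)}}{\sqrt{\pi'(a|s)}+\sqrt{\pi(a|s)}},\qquad \bar\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\mathbb P_n\psi_{\pi,\pi'}.$$

**Step 2: value-weighted tournament.** Let $\omega(x)=1+2x-x^2$, which is concave and increasing from $[0,1]$ onto $[1,2]$. Define
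$$f_{q,q',\pi}=(q-q')\Big(\frac{\Delta_{q,\pi}}{\omega(q')}+\frac{\Delta_{q',\pi}}{\omega(q)}\Big),\qquad \bar q\in\arg\min_{q\in\mathcal Q}\max_{q'\in\mathcal Q}\mathbb P_nf_{q,q',\bar\pi},$$
where $q$ and $q'$ are evaluated at $(s,a)$. Pairwise differences are used as test functions in [12, 13]. The new ingredient is the factor $1/\omega$. With it, the on-policy mean of the statistic dominates its own variance, with no factor of the horizon (Lemma B.1).

**Step 3: penalized improvement.** Return
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \mathbb P_n\big[\bar q(s,\pi)-500\,h_s^2(\pi,\bar\pi)\big].\tag{3}$$
The following result explains why a penalty that does not grow with the horizon is enough.

**Theorem 3.1 (Second-order policy comparison).** For all $\pi,\pi'\in\Pi$,
$$\Big|J(\pi')-J(\pi)-\frac{\mathbb E_{d_\pi}[q^\pi(s,\pi')-q^\pi(s,\pi)]}{1-\gamma}\Big|\le\frac{200\,\bar V}{1-\gamma}\,\mathbb E_{d_\pi}[h_s^2(\pi,\pi')].$$

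The classical bound [14, 15], in its KL form, has a remainder of worst-case order $\bar V(1-\gamma)^{-2}\max_s\mathrm{KL}$. Theorem 3.1 removes one factor of $(1-\gamma)^{-1}$. It also replaces the maximum by an average, and KL by the smaller squared Hellinger distance.

## 4 Information-Theoretic Results

We measure the violation of realizability at a policy by $\alpha_\pi=\min_{q\in\mathcal Q}\|q-q^\pi\|_{d_\pi}/\bar V$.

**Theorem 4.1.** With probability at least $1-\delta$, the policy (3) satisfies, simultaneously for all $\pi\in\Pi$,
$$J(\pi)-J(\widehat\pi)\le\frac{C\bar V}{1-\gamma}\Big(\underbrace{h^2(d_\pi,\mu)}_{\text{shift}}+\underbrace{\frac{\ell}{n}}_{\text{sampling}}+\underbrace{\frac{\alpha_\pi^2}{1-\gamma}}_{\text{misspecification}}\Big).$$

**On-support and off-support errors.** The shift term splits as
$$h^2(d_\pi,\mu)=\mathbb E_\mu(\sqrt{\tau_\pi}-1)^2+d_\pi(\{\mu=0\}).$$
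Small distortions on the support are charged quadratically, and mass outside it is charged linearly. Only the comparator's own $q$-function has to be approximated. Nothing is required of $q^{\bar\pi}$ or $q^{\widehat\pi}$ beyond boundedness.

The next two statements follow from Theorem 4.1 and (2).

**Corollary 4.1 (Regret is linear in the detected shift).** On the same event, every $\pi\in\Pi$ with $q^\pi\in\mathcal Q$ and $d_\pi\ll\mu$ satisfies, for every $M$-strongly convex detection function,
$$J(\pi)-J(\widehat\pi)\le\frac{C\bar V}{1-\gamma}\Big(\frac{\mathbb E_\mu[\mathbb D(\tau_\pi)]}{M}+\frac\ell n\Big).$$

**Corollary 4.2 (Baseline policy improvement).** Suppose $\mu=d_{\pi_b}$ for an unknown $\pi_b\in\Pi$ with $q^{\pi_b}\in\mathcal Q$. With probability at least $1-\delta$,
$$J(\pi_b)-J(\widehat\pi)\le\frac{C\bar V\ell}{(1-\gamma)n}.$$

The behavior policy may be stochastic and suboptimal, and there is no gap condition. The rate is faster than the rate $n^{-1/2}$ at which $J(\pi_b)$ itself can be estimated in general.

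We next show that neither the shift term nor the sampling term can be improved. In our lower bounds, a learner may randomize and may return any stationary policy, inside or outside $\Pi$.

**Theorem 4.2 (Lower bound).** Let $\gamma\in[1/2,1)$ and $\sigma\ge0$, and let $n,k\ge1$ be integers. There are classes $\Pi,\mathcal Q$ of size at most $4^k$ and a family of finite instances, each of which has these properties:

1. Rewards lie in $[0,(1-\gamma)\bar V]$, and $q^\pi\in\mathcal Q$ for all $\pi\in\Pi$.
2. Some $\pi^*\in\Pi$ maximizes $J$ and has $\chi^2_{\pi^*}\le\sigma$ and $\tau_{\pi^*}\le5$.
3. The data distribution is the visitation of a behavior policy.

For every learner there is an instance in the family on which, with probability at least $c$,
$$J(\pi^*)-J(\widehat\pi)\ge c\bar V\min\Big\{1,\ \frac{\sigma+k/n}{1-\gamma}\Big\}.$$

**The critical shift.** Realizability alone gives regret $o(\bar V)$, uniformly over instances, exactly when $\sigma+\ell/n=o(1-\gamma)$. The barrier of Foster et al. [2] therefore already has full strength at single-policy coverage $\mathcal U_2^2=1+(1-\gamma)$.

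For every fixed $\mathcal U_2>1$, the minimax regret does not vanish as $n\to\infty$. Hence Corollary 4.1 of [1] cannot hold without a condition on $\Omega$. Its proof passes from weighted average Bellman errors to an $L_2$ error (Lemma E.3 there), which requires $\Omega$ to contain the direction of the residual.

## 5 Bi-Level Algorithm with Importance Weights

We now quantify what a weight class adds. We keep the two levels of [1] and change the tests and the lower-level objective. Let $C_0$ be the absolute constant in Lemma A.2, and define
$$\mathcal W=\{\tau-1:\tau\in\Omega\}\cup\{(q_1-q_2)/\omega(q_2):q_1,q_2\in\mathcal Q\},$$
$$\mathcal Q(\pi)=\Big\{q\in\mathcal Q:\ |\mathbb P_n[w\Delta_{q,\pi}]|\le C_0\big(\sqrt t\,\|w\Delta_{q,\pi}\|_n+2t\|w\|_\infty\big)\ \text{ for all }w\in\mathcal W\Big\}.$$
With $(\bar\pi,\bar q)$ from Steps 1 and 2, set
$$\mathcal L(\pi,q)=(1-\gamma)q(s^0,\pi)-\mathbb P_n\Delta_{q,\pi}-C_0\sqrt t\,\|\Delta_{q,\pi}-\Delta_{\bar q,\bar\pi}\|_n.$$
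The algorithm solves
$$\text{(Upper Level)}\ \ \widetilde\pi\in\arg\max_{\pi\in\Pi}\underline{\mathcal L}(\pi),\qquad\quad\text{(Lower Level)}\ \ \underline{\mathcal L}(\pi)=\min_{q\in\mathcal Q(\pi)}\mathcal L(\pi,q),$$
where an empty minimum is $-\infty$. The lower level bounds $(1-\gamma)J(\pi)$ only up to a random offset of order $n^{-1/2}$. This offset is the same for all policies, so it cancels at the upper level.

**Theorem 5.1.** Suppose $q^\pi\in\mathcal Q$ for all $\pi\in\Pi$, and write $\beta_{\pi,\tau}=h(d_\pi,\tau\mu)$. With probability at least $1-\delta$, for all $\pi\in\Pi$ and $\tau\in\Omega$,
$$J(\pi)-J(\widetilde\pi)\le\frac{C\bar V}{1-\gamma}\Big[\|\tau-1\|_\mu\Big(\beta_{\pi,\tau}+\sqrt{\frac\ell n}\Big)+\beta_{\pi,\tau}^2+(1+\|\tau\|_\infty)\frac\ell n\Big].$$

If $1\in\Omega$, the choice $\tau=1$ recovers the rate of Theorem 4.1, however poor the other weights are. If $\tau_\pi\in\Omega$, the bracket becomes
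$$\sqrt{\chi_\pi^2\ell/n}+(1+\|\tau_\pi\|_\infty)\ell/n.$$
The leading term of the importance-weighted actor-critic [5] has $1+\chi_\pi^2$ in place of $\chi_\pi^2$.

**Theorem 5.2.** Let $\gamma\in[1/2,1)$, $0\le\sigma\le1-\gamma$ and $n,k\ge1$. There are classes $\Pi,\mathcal Q,\Omega$ of size at most $4^k$, with weights in $[0,2]$, and a family of instances satisfying properties 1 and 2 of Theorem 4.2 and $\tau_{\pi^*}\in\Omega$. On some instance of this family, with probability at least $c$, any given learner has regret at least
$$c\bar V\min\Big\{1,\ \frac{\sqrt{\sigma k/n}+k/n}{1-\gamma}\Big\}.$$

## 6 Conclusion

Under realizability alone, the optimal regret is proportional to the detected shift plus $\ell/n$. For small shifts, a correct weight model replaces the shift by its geometric mean with $\ell/n$.

These results are statistical. The algorithms enumerate finite classes, and the constants are not optimized. We do not claim that the misspecification term in Theorem 4.1 is sharp. Theorem 5.2 covers only $\sigma\le1-\gamma$, and its data distribution need not be a visitation. Oracle-efficient versions are a natural next step.

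# Supplementary Material

## A Statistical Learning Tools

**Lemma A.1.** Let $\rho,\rho'$ be finite nonnegative measures, $h=h(\rho,\rho')$, and $f$ a bounded function. Then
$$\Big|\sum(\rho-\rho')f\Big|\le2h\|f\|_\rho+h^2\|f\|_\infty,\qquad\big|\|f\|_\rho-\|f\|_{\rho'}\big|\le h\|f\|_\infty.$$

*Proof.* For the first bound, write $\rho-\rho'=2\sqrt\rho(\sqrt\rho-\sqrt{\rho'})-(\sqrt\rho-\sqrt{\rho'})^2$ and use Cauchy–Schwarz. The second is the triangle inequality for $f\sqrt\rho$ and $f\sqrt{\rho'}$. ∎

Let $\mathcal F$ consist of the following functions of a transition, with all indices ranging over their classes:
$$\psi_{\pi,\pi'},\quad f_{q,q',\pi},\quad h_s(\pi,\pi'),\quad q(s,\pi)-q(s,\pi'),\quad w\Delta_{q,\pi},\quad\Delta_{q,\pi}-\Delta_{q',\pi'}.$$
This family does not depend on the data, and $|\mathcal F|\le7(|\Pi||\mathcal Q||\Omega|)^3$.

**Lemma A.2.** There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
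$$|\mathbb P_nf-\mathbb E_\mu f|\le C_0\big(\sqrt t\|f\|_n+t\|f\|_\infty\big),\qquad\big|\|f\|_n-\|f\|_\mu\big|\le C_0\sqrt t\|f\|_\infty.\tag{A.1}$$
On this event, for every state-action distribution $d$ and every $\epsilon\ge(h^2(d,\mu)+t)^{1/2}$,
$$|\mathbb P_nf-\mathbb E_df|\le C\big(\epsilon\|f\|_d+\epsilon^2\|f\|_\infty\big),\qquad\big|\|f\|_n-\|f\|_d\big|\le C\epsilon\|f\|_\infty.\tag{A.2}$$

*Proof.* Put $B=\|f\|_\infty$. Bernstein's inequality for $f$ and $f^2$, with a union bound, gives
$$|\mathbb P_nf-\mathbb E_\mu f|\le C(\sqrt t\|f\|_\mu+tB),\qquad\big|\|f\|_n^2-\|f\|_\mu^2\big|\le C(\sqrt tB\|f\|_\mu+tB^2).$$
If $\|f\|_\mu>\sqrt tB$, divide the second bound by $\|f\|_n+\|f\|_\mu$. Otherwise both norms are at most $C\sqrt tB$. This proves the second part of (A.1), and the first follows.

Appending the same transition kernel to $d$ and $\mu$ does not change their Hellinger distance. Lemma A.1 therefore gives (A.2). ∎

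**Lemma A.3.** Let $T$ be an antisymmetric function on pairs from a finite set. Suppose that $T(x,x^*)\ge G(x)-a$ for all $x$, where $G\ge0$. Then every $\bar x\in\arg\min_x\max_yT(x,y)$ has $G(\bar x)\le2a$.

*Proof.* We have $G(\bar x)-a\le T(\bar x,x^*)\le\max_yT(x^*,y)=\max_y\{-T(y,x^*)\}\le a$. ∎

## B Proof of Theorem 3.1

Fix $\pi\in\Pi$. The following notation is used in Appendices B–D:
$$d=d_\pi,\qquad D(\pi')=\|h_s(\pi,\pi')\|_d,\qquad Lg(s,a)=g(s,a)-\gamma\,\mathbb E[g(s',\pi)\mid s,a].$$
Draw $X=(s,a)\sim d$. With probability $\gamma$, draw $S^+\sim P(\cdot|X)$ and $A^+\sim\pi(\cdot|S^+)$, and set $X^+=(S^+,A^+)$. Otherwise set $S^+=X^+=\partial$. Functions on states or state-action pairs are extended by zero at $\partial$.

We abbreviate $g=g(X)$ and $g^+=g(X^+)$. The symbols $\mathbb E$ and $\|\cdot\|$ without subscripts refer to this law. Then $\mathbb E[g-g^+\mid X]=Lg$, and (1) reads $\mathbb E[f-f^+]=(1-\gamma)f(s^0,\pi)$. In particular, $\mathbb Ef^+\le\mathbb Ef$ for $f\ge0$.

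Define a seminorm $\mathcal E$ by
$$\mathcal E(g)^2=\mathbb E(g-g^+)^2+\mathbb E\big[g^2(q^\pi-q^{\pi+})^2\big]+(1-\gamma)\,\mathbb E_{a\sim\pi(\cdot|s^0)}\,g(s^0,a)^2.$$
Jensen's inequality and the event $X^+=\partial$ give, respectively,
$$\|Lg\|_d\le\mathcal E(g),\qquad\sqrt{1-\gamma}\,\|g\|_d\le\mathcal E(g).\tag{B.1}$$

### B.1 The weighted energy inequality

**Lemma B.1.** Every bounded $g$ satisfies
$$\mathcal E(g)^2\le24\,\mathbb E_d\Big[\frac{g}{\omega(q^\pi)}\,Lg\Big].$$

*Proof.* Write $q=q^\pi$, $\omega=\omega(q)$, $\omega^+=\omega(q^+)$, $\phi=g/\omega$ and $\phi^+=g^+/\omega^+$. Expanding both sides verifies the identity
$$2\phi(g-g^+)=(g\phi-g^+\phi^+)+\phi^2(\omega-\omega^+)+\omega^+(\phi-\phi^+)^2.$$
By (1) and $\omega\le2$, the first term on the right has mean at least $\frac{1-\gamma}2\mathbb E_{a\sim\pi(\cdot|s^0)}g(s^0,a)^2$. For the second term,
$$\omega-\omega^+=2(1-q)(q-q^+)+(q-q^+)^2,\qquad\mathbb E[q-q^+\mid X]=r(X)\ge0.$$
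Let $A=\mathbb E[\phi^2(q-q^+)^2+(\phi-\phi^+)^2]$. Since $\omega^+\ge1$, we obtain
$$2\,\mathbb E_d[\phi\,Lg]\ge A+\frac{1-\gamma}2\,\mathbb E_{a\sim\pi(\cdot|s^0)}g(s^0,a)^2.$$

It remains to compare $A$ with $\mathcal E(g)^2$. We have $g-g^+=\omega^+(\phi-\phi^+)+\phi(\omega-\omega^+)$ and $|\omega-\omega^+|\le2|q-q^+|$, so $\mathbb E(g-g^+)^2\le8A$. Also $\mathbb E[g^2(q-q^+)^2]\le4A$. Adding these bounds proves the lemma. ∎

### B.2 Variance over actions

Let $v_g(s)$ be the standard deviation of $g(s,a)$ under $a\sim\pi(\cdot|s)$.

**Lemma B.2.** For bounded $g$, each of $\|v_g\|_d$, $\|v_g(S^+)\|$ and $\|g(X)v_{q^\pi}(S^+)\|$ is at most $\mathcal E(g)$. If $|g|\le1$, then for every policy $\pi'$,
$$\big|\mathbb E_d[g(s,\pi')-g(s,\pi)]\big|\le2D(\pi')\mathcal E(g)+2D(\pi')^2.\tag{B.2}$$

*Proof.* A variance is at most the mean squared distance from any constant. Hence $v_f(S^+)^2\le\mathbb E[(f-f^+)^2\mid X,S^+]$. Taking $f=g$ and $f=q^\pi$ gives the second and third bounds. By (1),
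$$\|v_g\|_d^2=(1-\gamma)v_g(s^0)^2+\|v_g(S^+)\|^2.$$
The two summands are bounded by the third and first terms of $\mathcal E(g)^2$, which gives the first bound.

Lemma A.1, applied to $g(s,\cdot)-g(s,\pi)$, gives $|g(s,\pi')-g(s,\pi)|\le2h_sv_g(s)+2h_s^2$, where $h_s=h_s(\pi,\pi')$. Average over $s$ and use Cauchy–Schwarz. ∎

### B.3 Proof of Theorem 3.1

Put $g=q^{\pi'}-q^\pi$, $D=D(\pi')$ and $b(s)=q^{\pi'}(s,\pi')-q^{\pi'}(s,\pi)$. The two Bellman equations give $Lg=\mathbb E[b(S^+)\mid X]$. By Lemma A.1,
$$|b(s)|\le2h_s\big(v_{q^\pi}(s)+v_g(s)\big)+h_s^2.$$
We have $|g|\le1$ and $\mathbb E\,h_{S^+}^2\le D^2$. Lemmas B.1 and B.2 then yield
$$\mathcal E(g)^2\le24\,\mathbb E|g(X)b(S^+)|\le96D\,\mathcal E(g)+24D^2.$$
Hence $\mathcal E(g)\le97D$.

The performance difference identity [14] states that $(1-\gamma)(J(\pi')-J(\pi))=\mathbb E_db$. The remainder in the theorem is therefore $(1-\gamma)^{-1}\mathbb E_d[g(s,\pi')-g(s,\pi)]$. By (B.2), its absolute value is at most $196D^2/(1-\gamma)$. ∎

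## C Proof of Theorem 4.1

We work on the event of Lemma A.2, which does not depend on the comparator $\pi$. Put $\alpha=\alpha_\pi$ and
$$\epsilon^2=h^2(d,\mu)+t+\alpha^2/(1-\gamma).$$

### C.1 The reference policy

**Lemma C.1.** $D(\bar\pi)\le C\epsilon$.

*Proof.* For $x,y\ge0$, not both zero,
$$x^2\,\frac{x-y}{x+y}=\frac{x^2-y^2}4+\frac{(x-y)^2(3x+y)}{4(x+y)}.$$
Take $x=\sqrt{\pi(a|s)}$ and $y=\sqrt{\pi'(a|s)}$, sum over $a$, and average over $s$. This gives $\mathbb E_d\psi_{\pi',\pi}\ge D(\pi')^2/4$. Since $x\le x+y$, we also have $\|\psi_{\pi',\pi}\|_d\le D(\pi')$.

By (A.2), $\mathbb P_n\psi_{\pi',\pi}\ge D(\pi')^2/8-C\epsilon^2$ for all $\pi'\in\Pi$. Apply Lemma A.3. ∎

### C.2 The reference critic

For $q\in\mathcal Q$, let $g=q-q^\pi$ and $\xi_q=q-r-q^+$. Then $\xi_q=\xi_{q^\pi}+g-g^+$ and $\mathbb E[\xi_q\mid X]=Lg$. Moreover,
$$\mathbb E[\xi_{q^\pi}^2\mid X]=\operatorname{Var}(q^{\pi+}\mid X)\le\mathbb E[(q^\pi-q^{\pi+})^2\mid X].$$
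As $|g|\le1$, it follows that
$$\|g\,\xi_{q^\pi}\|\le\mathcal E(g),\qquad\|g\,\xi_q\|\le2\mathcal E(g).\tag{C.1}$$

**Lemma C.2.** $\mathcal E(\bar q-q^\pi)\le C\epsilon$.

*Proof.* Choose $q^\circ\in\mathcal Q$ such that $e=q^\circ-q^\pi$ has $\|e\|_d=\alpha$. Fix $q\in\mathcal Q$, put $g=q-q^\pi$ and $G=\mathcal E(g)$, and consider
$$F(X,X^+)=(q-q^\circ)\Big(\frac{\xi_q}{\omega(q^\circ)}+\frac{\xi_{q^\circ}}{\omega(q)}\Big),\qquad|F|\le4.$$

**Bounding the norm.** The expression is Lipschitz in $(q^\circ,q^{\circ+})$ with an absolute constant, and $\|e^+\|\le\alpha$. Replacing $q^\circ$ by $q^\pi$ and using (C.1) gives $\|F\|\le3G+C\alpha$.

**Bounding the mean.** Conditioning on $X$ gives
$$\mathbb EF=\mathbb E_d\Big[\frac{q-q^\circ}{\omega(q^\circ)}Lg\Big]+\mathbb E_d\Big[\frac{q-q^\circ}{\omega(q)}Le\Big].$$
The first multiplier differs from $g/\omega(q^\pi)$ by at most $3|e|$. By Lemma B.1 and (B.1), the first term is at least $G^2/24-3\alpha G$. Since $\|Le\|_d\le2\alpha$, the second term has absolute value at most $2\alpha(G/\sqrt{1-\gamma}+\alpha)$. Thus
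$$\mathbb EF\ge G^2/24-5\epsilon G-2\epsilon^2.$$

**Passing to the data.** Change the law of $(X,X^+)$ by drawing $A^+$ from $\bar\pi$. The squared Hellinger distance between the two laws is
$$\mathbb E\,h_{S^+}^2(\pi,\bar\pi)\le D(\bar\pi)^2\le C\epsilon^2.$$
Under the new law, $f=f_{q,q^\circ,\bar\pi}$ is the average of $F$ over the termination coin and $A^+$, with $(s,a,s')$ fixed. Jensen's inequality and Lemma A.1 give
$$\|f\|_d\le3G+C\epsilon,\qquad\mathbb E_df\ge G^2/24-C\epsilon G-C\epsilon^2.$$
By (A.2), $\mathbb P_nf_{q,q^\circ,\bar\pi}\ge G^2/48-C\epsilon^2$. This holds for every $q\in\mathcal Q$, so Lemma A.3 applies. ∎

### C.3 Proof of Theorem 4.1

Put $D=D(\widehat\pi)$ and $f=\bar q(s,\pi)-\bar q(s,\widehat\pi)$. Theorem 3.1, inequality (B.2) for $g=\bar q-q^\pi$, and Lemma C.2 give
$$(1-\gamma)(J(\pi)-J(\widehat\pi))\le\mathbb E_df+202D^2+C\epsilon D.$$
Total variation is at most Hellinger distance, so $\|f\|_d\le D$. By (A.2),
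$$\mathbb E_df\le\mathbb P_nf+C\epsilon D+C\epsilon^2.$$
Lemma C.1, (A.2) and the triangle inequality give $\|h_s(\pi,\bar\pi)\|_n\le C\epsilon$ and $\|h_s(\widehat\pi,\bar\pi)\|_n\ge D-C\epsilon$. Optimality in (3) now implies
$$\mathbb P_nf\le500\big(\|h_s(\pi,\bar\pi)\|_n^2-\|h_s(\widehat\pi,\bar\pi)\|_n^2\big)\le C\epsilon^2-250D^2.$$
Combining the three displays,
$$(1-\gamma)(J(\pi)-J(\widehat\pi))\le-48D^2+C\epsilon D+C\epsilon^2\le C\epsilon^2.\qquad∎$$

## D Proof of Theorem 5.1

We again work on the event of Lemma A.2. By (A.1), $q^{\pi'}\in\mathcal Q(\pi')$ for every $\pi'\in\Pi$. Fix $\pi\in\Pi$ and $\tau\in\Omega$, and put $\epsilon^2=h^2(d,\mu)+t$ and $\beta=\beta_{\pi,\tau}$. Let $q$ attain $\underline{\mathcal L}(\pi)$, and let $g=q-q^\pi$.

**Cancelling the common noise.** Define
$$N=(\mathbb P_n-\mathbb E_\mu)\Delta_{\bar q,\bar\pi},\qquad\mathrm{pen}(\pi',q')=C_0\sqrt t\,\|\Delta_{q',\pi'}-\Delta_{\bar q,\bar\pi}\|_n.$$
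For all $\pi'$ and $q'$, (A.1) and (1) give, respectively,
$$|(\mathbb P_n-\mathbb E_\mu)\Delta_{q',\pi'}-N|\le\mathrm{pen}(\pi',q')+Ct,$$
$$(1-\gamma)q'(s^0,\pi')=(1-\gamma)J(\pi')+\mathbb E_{d_{\pi'}}\Delta_{q',\pi'}.$$
Apply these to $(\widetilde\pi,q^{\widetilde\pi})$ and to $(\pi,q)$:
$$\underline{\mathcal L}(\widetilde\pi)\le(1-\gamma)J(\widetilde\pi)-N+Ct,$$
$$\underline{\mathcal L}(\pi)\ge(1-\gamma)J(\pi)+(\mathbb E_d-\mathbb E_\mu)Lg-N-2\,\mathrm{pen}(\pi,q)-Ct.$$
Since $\underline{\mathcal L}(\widetilde\pi)\ge\underline{\mathcal L}(\pi)$,
$$(1-\gamma)(J(\pi)-J(\widetilde\pi))\le|(\mathbb E_d-\mathbb E_\mu)Lg|+2\,\mathrm{pen}(\pi,q)+Ct.\tag{D.1}$$

**Bounding the energy.** The function $w=g/\omega(q^\pi)$ belongs to $\mathcal W$. By (C.1) and Jensen's inequality, $\|w\Delta_{q,\pi}\|_d\le2\mathcal E(g)$. Lemma B.1, (A.2) and the constraint defining $\mathcal Q(\pi)$ give
$$\mathcal E(g)^2\le24\,\mathbb E_d[w\Delta_{q,\pi}]\le C\epsilon\,\mathcal E(g)+C\epsilon^2.$$
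Hence $\mathcal E(g)\le C\epsilon$.

**Bounding the penalty.** Insert $\Delta_{\bar q,\pi}$ and use Jensen's inequality together with Lemmas C.1 and C.2:
$$\|\Delta_{q,\pi}-\Delta_{\bar q,\bar\pi}\|_d\le\mathcal E(q-\bar q)+D(\bar\pi)\le C\epsilon.$$
By (A.2), $\mathrm{pen}(\pi,q)\le C\sqrt t\,\epsilon$.

**Bounding the bias.** Lemma A.1 and (B.1) give
$$|\mathbb E_dLg-\mathbb E_\mu[\tau Lg]|\le C\beta\epsilon+2\beta^2.$$
The constraint for $w=\tau-1$ and (A.1) give
$$|\mathbb E_\mu[(\tau-1)Lg]|\le C\big(\sqrt t\,\|\tau-1\|_\mu+(1+\|\tau\|_\infty)t\big).$$
Finally, $h(\tau\mu,\mu)=\|\sqrt\tau-1\|_\mu\le\|\tau-1\|_\mu$, so $\epsilon\le\beta+\|\tau-1\|_\mu+\sqrt t$. Substitute these bounds into (D.1) and use $2\beta\sqrt t\le\beta^2+t$. ∎

## E Proofs of Theorems 4.2 and 5.2

All instances share one structure. The state $s^0$ pays $1-\gamma$, and every other state pays zero. From $s^0$, the process starts an excursion with probability $p\le1-\gamma$ and otherwise stays. An excursion either returns to $s^0$ or ends in an absorbing state $\dagger$. At states where the action has no effect, the data and all policies in $\Pi$ use one fixed action.

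Let $R(\pi)$ be the expectation of $\gamma^T\mathbf 1\{\text{return}\}$, where $T$ counts the steps from the first state of an excursion back to $s^0$. The Bellman equation at $s^0$ gives
$$J(\pi)=\frac{1-\gamma}{1-\gamma+\gamma p(1-R(\pi))}.$$
The denominator is at most $2(1-\gamma)$. So if $\pi^*$ maximizes $R$, then
$$J(\pi^*)-J(\widehat\pi)\ge\frac{\gamma p}{4(1-\gamma)}\big(R(\pi^*)-R(\widehat\pi)\big).\tag{E.1}$$

In each construction we bound the last difference below by a multiple of a variable $Y\in[0,1]$, and show that $\mathbb EY\ge1/32$ under a prior on instances. It follows that, on some instance, $Y\ge1/64$ with probability at least $1/64$.

### E.1 The sampling terms

Let $\theta\in\{\pm1\}^k$ and $\eta\in(0,1]$. An excursion starts at a uniform state among $\mathsf u_1,\dots,\mathsf u_k$. At $\mathsf u_j$, action $b\in\{\pm1\}$ leads to $s^0$ with probability $(1+\eta b\theta_j)/2$, and to $\dagger$ otherwise.

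Let $\pi_\theta$ play $\theta_j$ at $\mathsf u_j$. Take $\Pi=\{\pi_\theta\}$, and let $\mathcal Q$ contain the $q$-function of each of these policies in each instance. Then $|\mathcal Q|\le4^k$. In instance $\theta$,
$$R(\pi_\theta)-R(\widehat\pi)=\gamma\eta Y,\qquad Y=\frac1k\sum_j\widehat\pi(-\theta_j|\mathsf u_j).$$
The state marginal of $d_{\pi_\theta}$ in instance $\theta$ does not depend on $\theta$, and it gives each $\mathsf u_j$ mass at most $p/k$.

Suppose that flipping one coordinate of $\theta$ changes the law of the dataset by at most $1/2$ in total variation. Pairing each $\theta$ with its flip then gives $\mathbb EY\ge1/4$ under the uniform prior. We use two data distributions.

**(i) No shift.** Let $\mu=d_{\pi_\theta}$, $\eta=1$ and $p=\min\{1-\gamma,\,k/(2n)\}$. Flipping $\theta_j$ affects only samples that start at $\mathsf u_j$, so the total variation is at most $np/k\le1/2$. Here $\tau_{\pi_\theta}=1$. By (E.1), the regret is at least $c\min\{1,k/(n(1-\gamma))\}$ with probability at least $c$.

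**(ii) Shift $k/n\le\sigma\le1-\gamma$.** Let $p=\sigma$ and $\eta=\frac14\sqrt{k/(n\sigma)}$. Let $\mu$ have the state marginal of $d_{\pi_\theta}$, with uniform actions at each $\mathsf u_j$. Then $\tau_{\pi_\theta}$ takes values in $\{0,1,2\}$ and $\chi^2_{\pi_\theta}\le\sigma$. Take $\Omega=\{1\}\cup\{\tau_{\pi_\theta}\}_\theta$.

A flip changes the law of one sample by at most $2p\eta^2/k$ in squared Hellinger distance. The total variation for the dataset is thus at most $(2np\eta^2/k)^{1/2}\le1/2$. By (E.1), the regret is at least $c\sqrt{\sigma k/n}/(1-\gamma)$ with probability at least $c$.

Theorem 5.2 follows from (i), with $\Omega=\{1\}$, when $\sigma<k/n$. It follows from (ii) otherwise. ∎

### E.2 The shift term

Construction (i) also proves Theorem 4.2 when $\sigma\le k/n$. For $\sigma>k/n$, set $p=\min\{\sigma/65,\,1-\gamma\}$ and $m=4n^2$.

**Instances.** The actions are $0,+,-$. Besides $s^0$ and $\dagger$, there are three states $\mathsf u,\mathsf x,\mathsf y$ and four blocks $\mathsf A_+,\mathsf A_-,\mathsf B_+,\mathsf B_-$ of $2m$ states each. An instance is given by a sign $\theta$ and a labelling of each block with $m$ pluses and $m$ minuses. Under the prior, these are independent and uniform.

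Excursions start at $\mathsf u$. In the table, $b\in\{+,-\}$, and moving to a set means moving to a uniform element of it.

| State | Action | Next state |
|---|---|---|
| $\mathsf u$ | $b$ | states of $\mathsf A_b$ labelled $+$ |
| $\mathsf u$ | $0$ | states of $\mathsf A_+\cup\mathsf A_-$ labelled $-$ |
| $\mathsf A_\theta$, label $+$ | any | $\mathsf x$ |
| $\mathsf A_\theta$, label $-$ | any | $\mathsf B_\theta$ |
| $\mathsf A_{-\theta}$ | any | $\mathsf x$ or $\mathsf B_{-\theta}$, with probability $1/2$ each |
| $\mathsf x$ | any | $s^0$ |
| $\mathsf B_b$ | $0$ | $s^0$ if $b=\theta$, otherwise $\dagger$ |
| $\mathsf B_b$ | $+$ or $-$ | $\mathsf y$ if the action equals the state's label, otherwise $\dagger$ |
| $\mathsf y$ | $0$ | $\dagger$ |
| $\mathsf y$ | $+$ or $-$ | $s^0$ |

Let $\Pi=\{\pi_+,\pi_-\}$, where $\pi_\pm$ plays $\pm$ at $\mathsf u$ and $0$ elsewhere.

The behavior policy plays $0,+,-$ at $\mathsf u$ with probabilities $\frac12,\frac14,\frac14$. It plays the state's label in $\mathsf B_\pm$, plays $+$ at $\mathsf y$, and plays $0$ elsewhere. Let $\mu$ be its visitation.

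**Realizability.** Fix $\pi\in\Pi$. Its return does not depend on the labelling. The function $q^\pi$ equals $\gamma^2J(\pi)$ on $\mathsf A_\theta$ for both labels, and $\gamma^2J(\pi)/2$ on $\mathsf A_{-\theta}$.

Under $\pi$, both $\mathsf y$ and $\dagger$ have value zero. So $q^\pi$ vanishes on $\mathsf B_\pm$, except for the value $\gamma J(\pi)$ at action $0$ in $\mathsf B_\theta$. Thus $q^\pi$ depends only on $(\theta,\pi)$, and four functions suffice for $\mathcal Q$.

**Coverage.** The policy $\pi^*=\pi_\theta$ attains the largest possible value $R=\gamma^3$. Writing $z=\gamma+\gamma^2+\gamma^3$, we have
$$d_{\pi^*}(s^0)=\frac1{1+pz},\qquad\mu(s^0)=\frac1{1+pz+p\gamma^4/2}.$$
Their ratio $\kappa$ lies in $[1,1+p/2]$. Away from $s^0$, the ratio $\tau_{\pi^*}$ takes values in $\{0,2\kappa,4\kappa\}$, and $\mu$ has mass at most $4p$ there. Since $p\le1/2$, we get $\tau_{\pi^*}\le5$ and
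$$\chi^2_{\pi^*}\le p^2/4+64p\le\sigma.$$

**Indistinguishability.** Replace each block state in the data by the name of its block. The resulting law does not depend on $\theta$, for three reasons:

- The $\mu$-mass of each block is independent of $\theta$, and its two labels are equally likely.
- Each $\mathsf A_b$ therefore leads to $\mathsf x$ or $\mathsf B_b$ with equal probability.
- Each $\mathsf B_b$ shows a uniform action in $\{+,-\}$, followed by $\mathsf y$.

To generate the full data, first draw the blocks, labels and actions. Next, give the $2n$ state occurrences independent uniform indices in $\{1,\dots,m\}$. Finally, in each block, map the pairs (label, index) to states by a uniform bijection.

The indices are all distinct with probability at least $1-2n^2/m=1/2$, independently of the first stage. On that event, the observed states of each block form a uniform sample without replacement, whatever their labels are. Hence the two laws of the data for $\theta=\pm$, averaged over labellings, are within $1/2$ in total variation.

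**Regret.** An excursion under $\widehat\pi$ enters $\mathsf A_{-\theta}$ with probability
$$Y_1=\widehat\pi(-\theta|\mathsf u)+\tfrac12\widehat\pi(0|\mathsf u).$$
For a fixed $\widehat\pi$, the values of $Y_1$ at $\theta=+$ and $\theta=-$ sum to one. The total variation bound therefore gives $\mathbb EY_1\ge1/4$.

Let $Y_2$ be the probability that $\widehat\pi$, at a uniform state of $\mathsf B_{-\theta}$, does not play that state's label. Every such action leads to $\dagger$. Given $\theta$ and the data, the labelling of $\mathsf B_{-\theta}$ is uniform among the balanced labellings that agree with at most $n$ revealed labels. At least $3/4$ of the labels are unrevealed, and each of these takes a given sign with probability at most $m/(2m-n)\le2/3$. Thus
$$\mathbb E[Y_2\mid\theta,\text{data},\widehat\pi]\ge1/4.$$

An excursion ends in $\dagger$ with probability at least $Y=Y_1Y_2/2$, and $\mathbb EY\ge1/32$. Every returning excursion takes at least three steps, so $R(\pi^*)-R(\widehat\pi)\ge\gamma^3Y$. By (E.1), on some instance the regret is at least $c\min\{1,\sigma/(1-\gamma)\}$ with probability at least $c$. This proves Theorem 4.2. ∎

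## F Additional Related Works

**Tournaments.** Pairwise selection under realizability originates with Xie and Jiang [11]. The closest work to Step 2 is by van der Laan, Syrgkanis and Kallus [13]. They prove oracle inequalities for selecting a $q$-function, under a coercivity condition or with estimated importance weights, and show that accurate weights give approximate coercivity. Our statistic is weighted by the value instead, and our guarantees concern regret.

Dirichlet forms for temporal differences appear in [17, 18]. The use of $g^2/\omega(q)$ in Lemma B.1 is borrowed from Bellman-function proofs of the Carleson embedding theorem [19]. Xi and Xie [20] show that hidden conditional variances can cost an offline learner a factor of the horizon. Lemma B.1 controls the variance of our tests without estimating any conditional variance.

**Imitation and one-step improvement.** The $\rho$-estimator was used for misspecified behavior cloning in [10]. Cloning the behavior policy, evaluating it and improving once is the one-step scheme of Brandfonbrener et al. [16], which builds on [14, 15]. Theorems 4.1 and 4.2 show that a suitable version of this scheme is minimax optimal under realizability alone. The cancellation in Section 5 is related to the relative pessimism of [4, 5].

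**Lower bounds.** Section E.1 follows the tabular arguments of [6, 8]. The hidden labels in the blocks $\mathsf A_\pm$ follow [2, 3]. Section E.2 places them in a rare, recurring excursion, which yields the factor $(1-\gamma)^{-1}$ at small shift. The blocks $\mathsf B_\pm$ let a behavior policy generate the data while preventing the learner from copying it.
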